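# Lipschitz-Minimal Interpolation by Stable Vector Fields: A Finiteness Principle and Neural Network Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest Lipschitz constant of a contracting vector field that interpolates a given data set. Without the stability requirement, Kirszbraun's theorem reads this constant off pairs of data points. With it, pairs can be wrong by the full condition number $\kappa$ of the data. We give an explicit replacement, based on pairs of convex combinations, which is correct up to a factor $O(\log(N\kappa))$ for $N$ points in any dimension. This factor is optimal for the test. In $\mathbb R^n$ we also obtain a finiteness principle: subsets of $2n+4$ points determine the optimum up to $C_n\log(2\kappa)$, independently of $N$. The dimension-free bound is attained by an explicit equilibrium network, which yields stable models with certified simulation error.

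## I. Introduction

A natural way to learn a function from data is to choose an interpolant with minimal Lipschitz constant. De Oliveira, Wang, Manchester and Sontag [1] proved generalization bounds for this rule and applied it to the vector field of a stable system. Their implementation relies on Kirszbraun's theorem [2], by which the optimal constant is the largest difference quotient $L_{\rm data}$ of the data. However, the learned field need not be stable, and their simulation bound assumes a forward-invariant set for it.

This suggests minimizing the Lipschitz constant over *contracting* fields [3]. Up to a sign and a linear term, these are the monotone maps. Minty's theorem [4] extends monotone data monotonically, but it cannot be combined with Kirszbraun's: Ryu et al. [5] showed that pairwise conditions do not characterize interpolation by monotone Lipschitz maps. Stronger necessary conditions were derived in [6]. For gradient fields with prescribed potential values, exact pairwise conditions are known [7], [8].

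For general fields, we know of no previous characterization of the optimal constant, even up to logarithmic factors. The best general bound we know follows from Kirszbraun's theorem and equals $\kappa L_{\rm data}$, where $\kappa$ is the ratio of $L_{\rm data}$ to the stability margin. It is very weak for stiff systems.

In smooth interpolation, the usual substitute for a pairwise condition is a *finiteness principle*, which reduces the problem to subsets of bounded size [9], [10]. Contraction is not covered by these results, since it constrains a field along entire segments between distant data points.

Our first contribution is a solution of the stable interpolation problem up to a logarithm. Let $L_{\rm mon}$ be the optimal Lipschitz constant of a monotone interpolant. We define an explicit quantity $L_{\rm hull}$, determined by subsets of $2n+4$ data points. Our main results, Theorems 1 and 2, show that
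$$
L_{\rm hull}\le L_{\rm mon}\le \min\{C\log(N\kappa),\ C_n\log(2\kappa)\}\,L_{\rm hull},
$$
where $C$ is absolute and $C_n$ depends only on the dimension. Theorem 3 shows that the factor $\log(N\kappa)$ cannot be improved. It also shows that solving the problem exactly on all subsets of polynomial size improves this factor by at most $O(\log\log(N\kappa))$.

Our second contribution is a neural network implementation. The interpolant of Theorem 1 is an equilibrium network whose weights are given by formulas in the data. It is globally contracting, so its simulation error can be bounded without an invariance assumption.

## II. Theoretical Setup and Preliminaries

### A. Preliminary Definitions

We write $|\cdot|$ for the Euclidean norm. A map $w:\mathbb R^n\to\mathbb R^n$ is *monotone* if $\langle w(x)-w(x'),x-x'\rangle\ge0$ for all $x,x'$. For $c\ge 0$, a vector field $f$ is *$c$-contracting* if $w(x)=-f(x)-cx$ is monotone. In that case
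$$
\operatorname{Lip}(w)\le\operatorname{Lip}(f)\le\operatorname{Lip}(w)+c .
$$
Given samples $(x_i,y_i)$ of a vector field and a target rate $c$, we therefore put $v_i=-y_i-cx_i$ and look for a monotone map with $w(x_i)=v_i$.

Throughout, $x_1,\dots,x_N$ are distinct, $N\ge2$, and the data are monotone:
$$
s_{ij}:=\langle x_i-x_j,v_i-v_j\rangle\ge0 .
$$
With $d_{ij}=|x_i-x_j|$, define
$$
L_{\rm data}=\max_{i\ne j}\frac{|v_i-v_j|}{d_{ij}},\qquad \mu=\min_{i\ne j}\frac{s_{ij}}{d_{ij}^2},\qquad \kappa=\frac{L_{\rm data}}{\mu}.
$$
We call $\mu$ the *margin*, and assume $\mu>0$ whenever $\kappa$ appears.

Let $\Delta\subset\mathbb R^N$ be the probability simplex, with vertices $e_i$. For $\alpha\in\mathbb R^N$ put $X\alpha=\sum_i\alpha_ix_i$ and $V\alpha=\sum_i\alpha_iv_i$. We call $\alpha$ *balanced* if $\sum_i\alpha_i=0$. For balanced $\alpha$,
$$
\langle X\alpha,V\alpha\rangle=-\sum_{i<j}s_{ij}\alpha_i\alpha_j. \tag{1}
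$$
For $\lambda\in\Delta$ put
$$
\delta(\lambda)=\sum_{i<j}s_{ij}\lambda_i\lambda_j=\sum_i\lambda_i\langle x_i,v_i\rangle-\langle X\lambda,V\lambda\rangle. \tag{2}
$$

### B. Initial problem statement

We wish to determine
$$
L_{\rm mon}=\inf\{\operatorname{Lip}(w): w \text{ is monotone on }\mathbb R^n,\ w(x_i)=v_i\text{ for all } i\}.
$$
Kirszbraun's theorem gives
$$
L_{\rm mon}\le\kappa L_{\rm data}. \tag{3}
$$
Indeed, $M=\kappa L_{\rm data}$ satisfies $|v_i-v_j|^2\le Ms_{ij}$, so $x_i\mapsto x_i-2v_i/M$ has a $1$-Lipschitz extension $T$. The map $M(\mathrm{id}-T)/2$ is a monotone $M$-Lipschitz interpolant.

To improve on the lower bound $L_{\rm data}$, we compare convex combinations of data points.

**Definition 1 (Hull constant).** $L_{\rm hull}$ is the least $\ell\in[0,\infty]$ such that, for all $\lambda,\lambda'\in\Delta$,
$$
|V\lambda-V\lambda'|\le\ell\,|X\lambda-X\lambda'|+2\sqrt{\ell\,\delta(\lambda)}+2\sqrt{\ell\,\delta(\lambda')}. \tag{4}
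$$
It is infinite if no finite $\ell$ works.

The next lemma uses a standard argument from the theory of enlargements of monotone operators [11].

**Lemma 1.** *We have $L_{\rm data}\le L_{\rm hull}\le L_{\rm mon}$. Moreover, if $L_{\rm hull}\le\ell<\infty$, then every balanced $\alpha$ satisfies*
$$
|V\alpha|\le\ell|X\alpha|+\sqrt{8\ell S(\alpha)},\qquad S(\alpha):=\sum_{i<j}s_{ij}|\alpha_i\alpha_j|. \tag{5}
$$

*Proof.* Taking vertices in (4) gives the first inequality.

Let $w$ be a monotone $L$-Lipschitz interpolant, with $L>0$. By Minty's theorem, $w+L\,\mathrm{id}$ is a bijection. Hence for each pair $(x,v)$ there is a unique $u=u(x,v)$ with
$$
w(x+u)=v-Lu,\qquad\text{and then}\qquad |v-w(x)|\le2L|u|. \tag{6}
$$
For $u=u(X\lambda,V\lambda)$, monotonicity gives
$$
0\le\sum_i\lambda_i\langle X\lambda+u-x_i,\ V\lambda-Lu-v_i\rangle=\delta(\lambda)-L|u|^2 .
$$
Thus $|V\lambda-w(X\lambda)|\le2\sqrt{L\delta(\lambda)}$, and (4) holds with $\ell=L$.

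For (5), write $\alpha=m(\lambda-\lambda')$, where $m\ge0$ and $\lambda,\lambda'\in\Delta$ have disjoint supports. Then $m^2(\delta(\lambda)+\delta(\lambda'))\le S(\alpha)$, and (4) gives the claim. ∎

Small subsets of the data can miss this obstruction entirely.

**Proposition 1.** *For $n\ge2$ and $0<\mu\le1$ there are $n+1$ data points in $\mathbb R^n$ with margin $\mu$, such that any $n$ of them have $L_{\rm mon}\le\sqrt2$, while the whole set has $L_{\rm mon}\ge 1/(4(n-1)^2\mu)$.*

*Proof.* Let $\theta$ be a unit vector. Let $x_1,\dots,x_n$ be unit vectors forming a regular simplex in $\theta^\perp$, and put $v_i=\mu x_i$. Add $x_0=0$ with $v_0=\theta/(n-1)$.

If $x_0$ is omitted, interpolate by $\mu x$. If $x_i$ is omitted, use
$$
w(x)=\mu x+\langle x,x_i\rangle\theta-\langle x,\theta\rangle x_i+v_0 .
$$
For the whole set, apply (4) to the uniform weights on $x_1,\dots,x_n$ and the point mass at $x_0$. This gives $1/(n-1)\le2\sqrt{\mu L_{\rm hull}}$. ∎

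The case $n=2$ shows that (3) is sharp up to a constant in the worst case. For a given data set, however, it can be far too large: the map $\mu x+Jx$, with $J$ a planar quarter turn, gives $L_{\rm mon}=L_{\rm data}$ for every $\mu$. We next show that $L_{\rm hull}$ is nearly correct for every data set.

## III. Stable Lipschitz-Minimal Interpolation

**Theorem 1.** *Suppose that the margin is at least $\mu>0$, and let $L_{\rm hull}\le\ell<\infty$. Then there is a monotone interpolant with*
$$
\operatorname{Lip}(w)\le72\,\ell\log_2(5N\ell/\mu).
$$
*In particular, in every dimension,*
$$
L_{\rm hull}\le L_{\rm mon}\le72\log_2(5N\kappa^2)\,L_{\rm hull}.
$$

The proof uses two lemmas. The first converts a monotone map on the simplex into an interpolant.

**Lemma 2.** *Let $\ell>0$ and $\beta\ge0$. Let $B:\Delta\to\mathbb R^N$ be continuous, with*
$$
B_i(e_i)-B_j(e_i)\le s_{ij}/2\qquad\text{for all } i,j. \tag{7}
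$$
*Suppose that for all $\lambda,\lambda'\in\Delta$, with $\alpha=\lambda-\lambda'$,*
$$
Q:=\langle B(\lambda)-B(\lambda'),\alpha\rangle\ge0,\qquad |V\alpha|\le\ell|X\alpha|+\sqrt{\beta Q}. \tag{8}
$$
*Then there is a monotone interpolant with Lipschitz constant at most $6\ell+\beta$.*

*Proof.* For $x\in\mathbb R^n$ define
$$
A_j(\lambda,x)=\tfrac12\sum_is_{ij}\lambda_i+B_j(\lambda)-\langle x-X\lambda,\ v_j+\ell x_j\rangle. \tag{9}
$$
Let $\Pi_\Delta$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, $\lambda\mapsto\Pi_\Delta(\lambda-A(\lambda,x))$ has a fixed point. Equivalently, some $\lambda\in\Delta$ satisfies
$$
\langle A(\lambda,x),\tilde\lambda-\lambda\rangle\ge0\qquad\text{for all }\tilde\lambda\in\Delta. \tag{10}
$$
For any such $\lambda$, set
$$
w(x)=V\lambda+\ell(x-X\lambda). \tag{11}
$$

Let $\lambda,\lambda'$ be solutions for $x,x'$. Put $\alpha=\lambda-\lambda'$, $\xi=x-x'$ and $\zeta=\xi-X\alpha$. The corresponding values (11) differ by $\omega=V\alpha+\ell\zeta$. Adding the two inequalities (10) and using (1), we obtain
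$$
-\langle X\alpha,V\alpha\rangle+Q-\langle\zeta,V\alpha+\ell X\alpha\rangle\le0 .
$$
This says precisely that
$$
\langle\xi,\omega\rangle\ge Q+\ell|\zeta|^2. \tag{12}
$$
By (8), the Cauchy–Schwarz inequality and (12),
$$
|\omega|\le\ell|\xi|+2\ell|\zeta|+\sqrt{\beta Q}\le\ell|\xi|+\sqrt{(4\ell+\beta)|\xi||\omega|}.
$$
The last root is at most $\frac12(4\ell+\beta)|\xi|+\frac12|\omega|$, so $|\omega|\le(6\ell+\beta)|\xi|$. Thus $w$ is single-valued and has the stated Lipschitz bound. It is monotone by (12).

Finally, (7) shows that $\lambda=e_i$ solves (10) at $x=x_i$. Hence $w(x_i)=v_i$. ∎

With $B=0$, this construction is a quadratic program in the spirit of the explicit extension formulas of [12], [13]. The role of $B$ is to resist changes of $\lambda$ that move $V\lambda$ without moving $X\lambda$. We build $B$ from simple pieces, which are not gradients.

**Definition 2 (Clipping unit).** A *unit* is a pair of linear maps $Y\lambda=\sum_i\lambda_iY_i$ and $G\lambda=\sum_i\lambda_iG_i$, where the $Y_i$ lie in a Euclidean space, $G_i\ge0$, and $|Y_i|G_i=0$ for all $i$. Its *cost* on the ordered pair $(i,j)$ is $|Y_i|G_j$. Its *gain* at $\lambda\in\Delta$ in the direction $\alpha$ is $|Y\alpha|^2$ if $|Y\lambda|\le G\lambda$, and $(G\alpha)^2$ otherwise.

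**Lemma 3.** *Consider finitely many units, with total cost at most $s_{ij}/2$ on each ordered pair $(i,j)$ and total gain $q(\lambda;\alpha)$. Let $\ell,\beta>0$, and suppose that*
$$
|V\alpha|\le\ell|X\alpha|+\sqrt{\beta\,q(\lambda;\alpha)} \tag{13}
$$
*for all $\lambda\in\Delta$ and all balanced $\alpha$. Then the conclusion of Lemma 2 holds.*

*Proof.* For a vector $y$ and a number $g\ge0$, define the Lipschitz map
$$
H(y,g)=\begin{cases}(y,\ 0),&|y|\le g,\\ (g\,y/|y|,\ g-|y|),&|y|>g.\end{cases}
$$
Let $B_j(\lambda)$ be the sum, over all units, of $\langle H(Y\lambda,G\lambda),(Y_j,G_j)\rangle$. Since $H(Y_i,G_i)=(0,-|Y_i|)$, each unit contributes exactly its cost to the left side of (7).

Let $(y,g)$ move along a segment with velocity $(\dot y,\dot g)$. On the interval where $|y|\le g$, we have $\langle\dot H,(\dot y,\dot g)\rangle=|\dot y|^2$ almost everywhere. Elsewhere, with $\hat y=y/|y|$, the mixed terms cancel and
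$$
\langle\dot H,(\dot y,\dot g)\rangle=\frac g{|y|}\big(|\dot y|^2-\langle\hat y,\dot y\rangle^2\big)+\dot g^2\ge\dot g^2 .
$$
Therefore $Q\ge\int_0^1q(\lambda'+t\alpha;\alpha)\,dt$, and (13) implies (8). ∎

We will use a family of units at geometrically spaced ratios. For an integer $K\ge0$ define
$$
h_K(a,b)=\min\{|ab|,\ 2^Ka^2,\ 2^Kb^2\}.
$$
If $|a|\le|b|$, then
$$
\sum_{k=0}^K\min\{2^ka^2,2^{-k}b^2\}\ge h_K(a,b). \tag{14}
$$
Indeed, if $|b|\ge2^K|a|$, the last term equals $2^Ka^2$. Otherwise $2^k\le|b/a|<2^{k+1}$ for some $k<K$, and the terms $k$ and $k+1$ sum to at least $|ab|$.

*Proof of Theorem 1.* Let $K=\lceil\log_2(N\ell/\mu)\rceil$. For each ordered pair $i\ne j$ and each $k=0,\dots,K$, take the unit
$$
Y\lambda=\sigma_{ij}2^{k/2}\lambda_i,\qquad G\lambda=\sigma_{ij}2^{-k/2}\lambda_j,\qquad\sigma_{ij}^2=\frac{s_{ij}}{2(K+1)}. \tag{15}
$$
The total cost on $(i,j)$ is $s_{ij}/2$. By (14),
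$$
S_K:=\sum_{i<j}s_{ij}h_K(\alpha_i,\alpha_j)\le2(K+1)\,q(\lambda;\alpha).
$$

Fix a balanced $\alpha$, and relabel so that $|\alpha_1|$ is maximal. Let $T=\{j:|\alpha_j|<2^{-K}|\alpha_1|\}$, and move these small coefficients to the first point:
$$
\gamma=\alpha-\sum_{j\in T}\alpha_j(e_j-e_1).
$$
The vector $\gamma$ is balanced and vanishes on $T$. Also $|\gamma_1|\le2|\alpha_1|$, because $2^K\ge N$. For $i,j\notin T$ we have $h_K(\alpha_i,\alpha_j)=|\alpha_i\alpha_j|$. Hence $S(\gamma)\le2S_K$.

For $j\in T$ we have $h_K(\alpha_1,\alpha_j)=2^K\alpha_j^2$. Thus $D=\sum_{j\in T}|\alpha_j|d_{1j}$ satisfies
$$
D^2\le\frac N\mu\sum_{j\in T}s_{1j}\alpha_j^2\le\frac{NS_K}{2^K\mu}\le\frac{S_K}\ell .
$$
Since $|X(\alpha-\gamma)|\le D$ and $|V(\alpha-\gamma)|\le\ell D$, applying (5) to $\gamma$ gives
$$
|V\alpha|\le\ell|X\alpha|+2\ell D+4\sqrt{\ell S_K}\le\ell|X\alpha|+6\sqrt{\ell S_K}.
$$
This is (13) with $\beta=72(K+1)\ell$. Lemma 3 gives the first claim, since $6+72(K+1)\le72\log_2(5N\ell/\mu)$.

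For the second claim, take $\ell=L_{\rm hull}$ and the exact margin. Then $\ell/\mu\le\kappa^2$ by (3) and Lemma 1. ∎

### A. A bound independent of the size of the data set

In a fixed dimension the dependence on $N$ can be removed. We apply the units (15) to cells of data at each scale, and use two further families to control the larger and smaller scales.

**Theorem 2.** *For each $n$ there is a constant $C_n$ such that $L_{\rm mon}\le C_n\log(2\kappa)\,L_{\rm hull}$ for all data in $\mathbb R^n$ with positive margin.*

*Proof.* Rescale the $v_i$ so that $L_{\rm hull}=1$. Then $|v_i-v_j|\le d_{ij}$ and $\mu\ge\kappa^{-2}$. Let $C_0$ be a sufficiently large constant depending on $n$, and let $\Gamma$ be the least power of two with $\Gamma\ge C_0\kappa^2$. Thus
$$
C_0d_{ij}^2/\Gamma\le s_{ij}\le d_{ij}^2. \tag{16}
$$
In this proof, $\lesssim$ hides constants that depend on $n$ but not on $C_0$. Put
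$$
R=\Gamma^{2n+4},\quad W=R^n,\quad\eta=\frac1{\Gamma W},\quad 2^K=(R/\eta)^{n+2},\quad J=1+\log_\Gamma(R/\eta).
$$
Then $J\lesssim1$ and $K\lesssim\log\Gamma$. Write $z_i=(x_i,v_i)$ and $Z=(X,V)$.

The *scales* are the numbers $r\in\Gamma^{\mathbb Z}$ between $r_{\min}$ and the diameter of the data, where $r_{\min}\in\Gamma^{\mathbb Z}$ satisfies $3Rr_{\min}<\min_{i\ne j}d_{ij}$. At scale $r$, *cubes* $U$ and *cells* $E$ are the half-open dyadic cubes of side $r$ and $\eta r$, respectively, that contain data. Choose a representative data point in each, and use $U$ or $E$ as its index. We write $\alpha(E)$ for the sum of $\alpha_i$ over $x_i\in E$, and similarly for other sets.

A cube $U'$ is *near* $U$ if $|x_{U'}-x_U|\le Rr$. Let $F(U)$ be the set of indices in cubes that are not near $U$.

*Step 1: the units.* At every scale we take three families.

(a) For each cube $U$, take
$$
Y\lambda=\sum_{j\in F(U)}\lambda_j\,(z_j-z_U,\ Rr),\qquad G\lambda=\Gamma^{2n+3}r\,\lambda(U).
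$$
If $j\in F(U)$ and $x_i\in U$, then $d_{ij}\ge Rr/2$ and $|Y_j|\lesssim|x_j-x_U|\le2d_{ij}$. Summing over scales $r\le2d_{ij}/R$, the total cost on $(j,i)$ is $\lesssim d_{ij}^2/\Gamma$.

(b) Let $E(i)$ be the cell containing $x_i$, and let $(b_E)$ be an orthonormal family indexed by the cells. For each cube $U$, take
$$
Y\lambda=W\sum_{x_i\in U}\lambda_i\,\big(z_i-z_{E(i)},\ \eta r\,b_{E(i)}\big),\qquad G\lambda=\sum_{|x_j-x_U|>2\sqrt n\,r}\lambda_j|x_j-x_U|.
$$
Here $|Y_i|\lesssim r/\Gamma$. A nonzero cost on $(i,j)$ forces $r\le d_{ij}$ and $G_j\le2d_{ij}$. The total cost is again $\lesssim d_{ij}^2/\Gamma$.

(c) For each ordered pair of cells with $\Gamma\eta r\le d_{EE'}\le3Rr$, and each $k=0,\dots,K$, take
$$
Y\lambda=\sigma2^{k/2}\lambda(E),\qquad G\lambda=\sigma2^{-k/2}\lambda(E'),\qquad\sigma^2=\frac{s_{EE'}}{12J(K+1)}.
$$
If $x_i\in E$ and $x_j\in E'$, then $|s_{ij}-s_{EE'}|\lesssim\eta r\,d_{EE'}\le d_{EE'}^2/\Gamma$. By (16), $s_{EE'}\le2s_{ij}$ when $C_0$ is large. Also $\Gamma\eta r/2\le d_{ij}\le4Rr$, which holds for at most $J$ scales. The total cost is therefore at most $s_{ij}/6$.

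By (16), families (a) and (b) also cost at most $s_{ij}/6$ each when $C_0$ is large. It remains to verify (13).

*Step 2: choice of scale.* Fix $\lambda\in\Delta$ and a balanced $\alpha$, and write $q=q(\lambda;\alpha)$. Let
$$
\rho=\min_{y\in\mathbb R^n}\sum_i\lambda_i|x_i-y|.
$$
Choose the scale with $\Gamma r\le\rho<\Gamma^2r$, or take $r=r_{\min}$ if $\rho<\Gamma r_{\min}$.

The ball of radius $2\Gamma^2r$ about a minimizer carries at least half the mass of $\lambda$. Hence some cube $U$ satisfies
$$
\lambda(U)\gtrsim\Gamma^{-2n},\qquad\sum_j\lambda_j|x_j-x_U|\lesssim\Gamma^2r .
$$
For large $C_0$, its unit (a) has $|Y\lambda|\le G\lambda$. With $F=F(U)$, this gives
$$
\Big|\sum_{j\in F}\alpha_j(z_j-z_U)\Big|\le\sqrt q,\qquad Rr|\alpha(F)|\le\sqrt q. \tag{17}
$$
If $r=r_{\min}$, then $F$ contains every index except that of $U$. So $|V\alpha|\le\sqrt q$, and we are done.

Otherwise $\rho\ge\Gamma r$, and every unit (b) at this scale satisfies $G\lambda\ge\rho-2\sqrt n\,r\ge r\ge|Y\lambda|$. From now on, $E$ ranges over cells in cubes near $U$. There are $\lesssim R^n$ such cubes, so the Cauchy–Schwarz inequality gives
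$$
\Big|\sum_{i\notin F}\alpha_i(z_i-z_{E(i)})\Big|\lesssim\sqrt q,\qquad P:=\sum_E\alpha(E)^2\le\frac q{(W\eta r)^2}. \tag{18}
$$

*Step 3: reduction to cells.* Define a balanced vector, supported on the cell representatives, by
$$
\gamma_E=\alpha(E)+\alpha(F)\frac{|\alpha(E)|}{\sum_{E'}|\alpha(E')|}.
$$
If the denominator vanishes, take $\gamma=0$. Since $\alpha(F)=-\sum_E\alpha(E)$, we have $|\gamma_E|\le2|\alpha(E)|$. Since $|z_E-z_U|\lesssim Rr$, the bounds (17) and (18) imply
$$
|Z\alpha-Z\gamma|\lesssim\sqrt q .
$$

We now estimate $S(\gamma)\le4\sum_{\{E,E'\}} s_{EE'}|\alpha(E)\alpha(E')|$. Each cell has $\lesssim\Gamma^n$ neighbors with $d_{EE'}<\Gamma\eta r$. These pairs contribute $\lesssim\Gamma^{n+2}(\eta r)^2P\le q$.

All remaining pairs occur in family (c). For them we use
$$
|ab|\le h_K(a,b)+2^{-K}(a^2+b^2).
$$
By (14), the terms $h_K$ contribute $\lesssim J(K+1)q$. There are $\lesssim(R/\eta)^n$ cells, so the other terms contribute $\lesssim2^{-K}(Rr)^2(R/\eta)^nP\le q$.

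Thus $S(\gamma)\lesssim Kq$. Applying (5) to $\gamma$ yields (13) with $\ell=1$ and $\beta\lesssim K$. Lemma 3 completes the proof. ∎

Let $L^{(k)}$ be the largest value of $L_{\rm mon}$ over subsets of at most $k$ data points.

**Corollary 1 (Finiteness principle).** *For all data in $\mathbb R^n$ with positive margin,*
$$
L^{(2n+4)}\le L_{\rm mon}\le\min\{72\log_2(5N\kappa^2),\ C_n\log(2\kappa)\}\,L^{(2n+4)}.
$$

*Proof.* It suffices to show that $L_{\rm hull}\le L^{(2n+4)}$. Given $\lambda,\lambda'\in\Delta$, choose a unit vector $\theta$ with $\langle\theta,V\lambda-V\lambda'\rangle=|V\lambda-V\lambda'|$.

Consider the polytope of $\tilde\lambda\in\Delta$ with $X\tilde\lambda=X\lambda$ and $\langle\theta,V\tilde\lambda\rangle=\langle\theta,V\lambda\rangle$. By (2), $\delta$ is affine on it. It is therefore minimized at a vertex, which has at most $n+2$ nonzero entries. Do the same for $\lambda'$. Lemma 1, applied to the union of the two supports, gives (4) with $\ell=L^{(2n+4)}$. ∎

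Compare this with Proposition 1. Subsets of $n$ points can underestimate $L_{\rm mon}$ by a factor of order $\kappa$, while subsets of $2n+4$ points are accurate to a factor of order $\log\kappa$.

### B. Necessity of the logarithm

**Theorem 3.** *For every $m\ge1$ there are $N=2^{m+1}$ data points in $\mathbb R^{2m+1}$, with $\kappa\le2^{2m+7}$, such that:*

*(i) $L_{\rm hull}\le8$;*

*(ii) $L_{\rm mon}\ge m/16$;*

*(iii) $L^{(\nu)}\le C\log\nu$ for all $\nu\ge3$, where $C$ is absolute.*

*Proof.* Write $\mathbb R^{2m+1}=\mathbb R\times\mathbb R^m\times\mathbb R^m$. For each $\epsilon\in\{-1,1\}^m$ take a *left* and a *right* data point:
$$
\begin{aligned}
x&=\big(0,\ (2^{-k}\epsilon_k)_k,\ 0\big),& v&=\big(0,\ 0,\ (2^{-k}\epsilon_k)_k\big),\\
x&=\big(2^m,\ (-2^k\epsilon_k)_k,\ 0\big),& v&=\big(2^{-m},\ 0,\ (2^k\epsilon_k)_k\big).
\end{aligned}
$$
For these *base data*, $s_{ij}=0$ within each side and $s_{ij}=1$ across the sides. The final data replace $v$ by $v+\mu x$, with $\mu=4^{-m-2}$. They have margin $\mu$, and all their $s_{ij}$ are at most $2$.

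*(i)* First consider the base data. Let $a,b$ be the $\ell^1$ norms of the left and right parts of $\alpha\in\mathbb R^N$. The $k$th middle coordinate of $X\alpha$ and the $k$th last coordinate of $V\alpha$ have the forms $p_k-p_k'$ and $p_k+p_k'$, where $|p_k|\le2^{-k}a$ and $|p'_k|\le2^kb$. Summing geometric series,
$$
\begin{aligned}
|V\alpha|&\le|X\alpha|+2\Big(\sum_{k=1}^m\min\{2^{-k}a,2^kb\}^2\Big)^{1/2}\\
&\le|X\alpha|+4\sqrt{\min\{ab,\ a^2,\ 4^mb^2\}}.
\end{aligned}\tag{19}
$$
Let $\alpha=\lambda-\lambda'$, where $\lambda,\lambda'$ have right masses $t,t'$. Then $\delta(\lambda)=t(1-t)$, and
$$
ab\le(2-t-t')(t+t')=2\delta(\lambda)+2\delta(\lambda')+(t-t')^2 .
$$
Since $|t-t'|\le|X\alpha|/2$, we get
$$
|V\alpha|\le3|X\alpha|+4\sqrt{2\delta(\lambda)}+4\sqrt{2\delta(\lambda')}.
$$
Passing to the final data increases $\delta$ and changes $V\alpha$ by $\mu X\alpha$. Hence $L_{\rm hull}\le8$, and $\kappa\le8/\mu=2^{2m+7}$.

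*(ii)* Let $w$ be a monotone $L$-Lipschitz interpolant of the final data. Let $(x_\epsilon(t),v_\epsilon(t))$, $0\le t\le1$, be the segment from the left to the right data point with label $\epsilon$. Let $u_\epsilon(t)$ be the corresponding solution of (6). It vanishes at both endpoints.

Put $t_0=1$, $t_k=1/(4^k+1)$ for $1\le k\le m$, and $t_{m+1}=0$. Write $\tau_k=t_k-t_{k+1}$ and $D_k=u_\epsilon(t_k)-u_\epsilon(t_{k+1})$. Monotonicity gives
$$
\langle\tau_k\dot x_\epsilon+D_k,\ \tau_k\dot v_\epsilon-LD_k\rangle\ge0 .
$$
Divide by $\tau_k$ and sum. The mixed terms cancel because $\sum_kD_k=0$, so
$$
L\sum_{k=0}^m|D_k|^2/\tau_k\le\langle\dot x_\epsilon,\dot v_\epsilon\rangle\le2 .
$$
Let $a_k=|u_\epsilon(t_k)|/\sqrt{t_k}$ for $1\le k\le m$, and $a_{m+1}=0$. Since $t_{k+1}/t_k\le5/17$, we have $a_k\le|D_k|/\sqrt{\tau_k}+\frac35a_{k+1}$. The triangle inequality in $\ell^2$ now gives
$$
\sum_{k=1}^m\frac{|u_\epsilon(t_k)|^2}{t_k}\le\frac{25}{2L}. \tag{20}
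$$

If $\epsilon'$ differs from $\epsilon$ only in coordinate $k$, the two segments cross: $x_\epsilon(t_k)=x_{\epsilon'}(t_k)$. On the other hand,
$$
|v_\epsilon(t_k)-v_{\epsilon'}(t_k)|^2=16t_k(1-t_k)\ge\tfrac{64}5t_k .
$$
By (6), the left side is at most $8L^2(|u_\epsilon(t_k)|^2+|u_{\epsilon'}(t_k)|^2)$. Divide by $t_k$, average over $\epsilon$ and sum over $k$. Then (20) gives $\frac{64}5m\le200L$, which proves (ii).

Claim (iii) is proved in the Appendix. ∎

In this family $m$ is comparable to $\log(N\kappa)$, so the factor in Theorem 1 has the optimal order. By (iii), subsets whose size is polynomial in $n$ can lose a factor of order $\log(N\kappa)/\log\log(N\kappa)$. A finiteness principle with an absolute constant would need subsets of size exponential in $n$.

### C. Discussion and extension to data without a margin

If $\mu=0$, a monotone Lipschitz interpolant may not exist. The same construction decides exactly when it does. Call a set of indices $I$ *tight* if $s_{ij}=0$ for all $i,j\in I$.

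**Proposition 2.** *Monotone data have a monotone Lipschitz interpolant if and only if, on every tight set, $x_i\mapsto v_i$ is the restriction of an affine map.*

*Proof.* Suppose that an interpolant exists. By (5), a balanced $\alpha$ with tight support and $X\alpha=0$ has $V\alpha=0$. This is the affine condition.

Conversely, that condition gives $\ell>0$ such that $|V\gamma|\le\ell|X\gamma|$ for all balanced $\gamma$ with tight support. Use the units (15) with $K=0$. Given a balanced $\alpha$, let $t$ be the maximum of $\min\{|\alpha_i|,|\alpha_j|\}$ over pairs with $s_{ij}>0$, or zero if there are none. Then $t\le C\sqrt{q(\lambda;\alpha)}$, with $C$ depending on the data.

The set $I=\{i:|\alpha_i|>t\}$ is tight, and $\alpha$ is within $\ell^1$ distance $2Nt$ of a balanced vector supported on $I$. Hence (13) holds for some finite $\beta$. ∎

### D. Illustrative Application: Stable Vector Field Estimation

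Consider samples $y_i=g(x_i)$ of an unknown system $\dot x=g(x)$, and let $\mathbf x=\{x_1,\dots,x_N\}$. Write $x_f$ and $x_g$ for trajectories of $f$ and $g$ with the same initial state.

**Proposition 3.** *Suppose that $g$ is $l_g$-Lipschitz and $2c$-contracting on $\mathbb R^n$, with $c>0$. From the data, $l_g$ and $c$, Theorem 1 constructs a $c$-contracting interpolant $f$ such that, for every initial state,*
$$
\sup_{t\ge0}|x_f(t)-x_g(t)|\le\frac{73\,l_g}c\,\log_2\!\Big(\frac{5Nl_g}c\Big)\ \sup_{t\ge0}\operatorname{dist}(x_g(t),\mathbf x).
$$

*Proof.* The map $w_g=-g-c\,\mathrm{id}$ is monotone and $l_g$-Lipschitz, and its samples have margin at least $c$. By Lemma 1, Theorem 1 applies with $\ell=l_g$ and $\mu=c$. Let $w$ be the resulting interpolant, and put $f=-w-c\,\mathrm{id}$.

Comparing with the nearest sample, as in [1, Lemma 1],
$$
|f(x)-g(x)|\le(\operatorname{Lip}(w)+l_g)\operatorname{dist}(x,\mathbf x).
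$$
Contraction of $f$ gives, for almost every $t$,
$$
\tfrac d{dt}|x_f-x_g|\le-c|x_f-x_g|+|f(x_g)-g(x_g)|.
$$
Integrating proves the claim. ∎

Only the true trajectory needs to stay near the data. The interpolant behind (3) gives a factor of order $(l_g/c)^2$ in the same estimate.

## IV. Neural Network Implementation

Each unit (15) is a single ReLU neuron. Put
$$
a_{ijk}(\lambda)=\max\{2^k\lambda_i-\lambda_j,\ 0\}.
$$
The map $B$ constructed in Lemma 3 is then
$$
B(\lambda)=\sum_{i\ne j}\sum_{k=0}^K\frac{s_{ij}}{2(K+1)}\Big[\big(2^k\lambda_i-a_{ijk}(\lambda)\big)e_i-2^{-k}a_{ijk}(\lambda)\,e_j\Big].
$$
With $A$ as in (9) and any step size $h>0$, the learned field is
$$
\lambda=\Pi_\Delta\big(\lambda-hA(\lambda,x)\big),\qquad f(x)=-cx-V\lambda-\ell(x-X\lambda). \tag{21}
$$
This is a monotone equilibrium network, related to those of [14], [15]. It has $N(N-1)(K+1)$ ReLU neurons and one simplex projection. It needs no training and only an upper bound $\ell$ on $L_{\rm hull}$.

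The equilibrium can be computed by iteration. For $\alpha=\lambda-\lambda'$, identity (1) gives
$$
\langle A(\lambda,x)-A(\lambda',x),\alpha\rangle=Q+\ell|X\alpha|^2\ge\frac{\min_{i\ne j}s_{ij}}{2N(K+1)}\,|\alpha|^2 .
$$
The inequality uses the units with $k=0$, together with $\sum_{j\ne1}\alpha_j^2\ge|\alpha|^2/N$, where $|\alpha_1|$ is maximal.

Thus $A(\cdot,x)$ is strongly monotone and Lipschitz on $\Delta$, and iterating (21) converges linearly for sufficiently small $h$. The projection ignores multiples of the all-ones vector. Consequently, with a suitable $h$, the number of iterations per digit of accuracy is polynomial in $N$, $\ell/\mu$ and $\max d_{ij}/\min_{i\ne j}d_{ij}$, and is independent of $n$.

## V. Conclusions

We have shown that the minimal Lipschitz constant of a contracting interpolant is governed by pairs of convex combinations of the data. The resulting test is accurate up to a logarithmic factor in every dimension, and that factor is optimal for the test. It gives a finiteness principle on $2n+4$ points and an explicit, globally stable network model.

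Several questions remain. The dimension grows in Theorem 3, and we do not know whether the factor $\log(2\kappa)$ in Theorem 2 can be removed for fixed $n$. We have not determined the complexity of computing $L_{\rm hull}$ in high dimension, and our results do not cover state-dependent contraction metrics.

## References

[1] A. C. B. de Oliveira, R. Wang, I. R. Manchester and E. D. Sontag, "Remarks on Lipschitz-minimal interpolation: Generalization bounds and neural network implementation," arXiv:2603.19524, 2026.

[2] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, 1934.

[3] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, 1998.

[4] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[5] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, "Operator splitting performance estimation: Tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, 2020.

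[6] A. Rubbens, J. M. Hendrickx and A. Taylor, "A constructive approach to strengthen algebraic descriptions of function and operator classes," preprint, 2025.

[7] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[8] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *J. Math. Anal. Appl.*, 2017.

[9] C. Fefferman, "A sharp form of Whitney's extension theorem," *Ann. of Math.*, 2005.

[10] C. Fefferman, A. Israel and G. K. Luli, "Finiteness principles for smooth selection," *Geom. Funct. Anal.*, 2016.

[11] R. S. Burachik and B. F. Svaiter, "ε-enlargements of maximal monotone operators in Banach spaces," *Set-Valued Anal.*, 1999.

[12] H. H. Bauschke and X. Wang, "Firmly nonexpansive and Kirszbraun–Valentine extensions: A constructive approach via monotone operator theory," *Contemp. Math.*, 2010.

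[13] D. Azagra, E. Le Gruyer and C. Mudarra, "Kirszbraun's theorem via an explicit formula," *Canad. Math. Bull.*, 2021.

[14] E. Winston and J. Z. Kolter, "Monotone operator equilibrium networks," *NeurIPS*, 2020.

[15] M. Revay, R. Wang and I. R. Manchester, "Lipschitz bounded equilibrium networks," preprint, 2020.

## Appendix

### A. Proof of Theorem 3(iii)

It suffices to treat a subset of at most $\nu$ points of the base data, since we can add $\mu x$ to its interpolant. All constants below are absolute. If the subset lies on one side, (19) gives $|V\alpha|\le|X\alpha|$, and Lemma 2 applies with $B=0$. Assume therefore that it meets both sides.

Let $p=1+1/\log\nu\in(1,2)$, $\Phi=\|\cdot\|_p$ and $\varepsilon=4^{-m}$. Write $\lambda=(\lambda^0,\lambda^1)$ for the left and right parts, with masses $t_0,t_1$. Obtain $u^j$ from $\lambda^j$ by adding mass $\varepsilon$ uniformly to its coordinates. Define the smooth map
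$$
B(\lambda)=\tfrac14\big(t_1\nabla\Phi(u^0)-\Phi(u^1)\mathbf 1,\ \ t_0\nabla\Phi(u^1)-\Phi(u^0)\mathbf 1\big).
$$
At a left vertex, the left entries of $B$ are equal and nonpositive, while the right entries are at least $-(1+\varepsilon)/4$. Right vertices are symmetric, so (7) holds.

Differentiating in a balanced direction $\alpha=(\alpha^0,\alpha^1)$, the mixed terms cancel:
$$
q:=\langle DB(\lambda)\alpha,\alpha\rangle=\tfrac14\big(t_1D^2\Phi(u^0)[\alpha^0,\alpha^0]+t_0D^2\Phi(u^1)[\alpha^1,\alpha^1]\big).
$$
For a positive vector $u$ with at most $\nu$ entries,
$$
\begin{aligned}
D^2\Phi(u)[h,h]&=(p-1)\|u\|_p^{1-p}\min_{t\in\mathbb R}\sum_iu_i^{p-2}(h_i-tu_i)^2\\
&\ge\frac{\min_t\|h-tu\|_1^2}{\mathrm e\,\|u\|_1\log\nu}.
\end{aligned}
$$
Here we used the Cauchy–Schwarz inequality, $\|u\|_p\le\|u\|_1$, and $\sum_iu_i^{2-p}\le\nu^{p-1}\|u\|_1^{2-p}$.

Put $\gamma^j=\alpha^j-\big(\sum_i\alpha_i^j\big)u^j/\|u^j\|_1$. Then $\|\gamma^j\|_1\le2\min_t\|\alpha^j-tu^j\|_1$. With $a=\|\gamma^0\|_1$ and $b=\|\gamma^1\|_1$, it follows that
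$$
Cq\log\nu\ \ge\ \frac{t_1a^2}{t_0+\varepsilon}+\frac{t_0b^2}{t_1+\varepsilon}\ \ge\ \tfrac38\min\{ab,\ a^2,\ 4^mb^2\}.
$$
For the last inequality, the middle expression is at least $ab$ if $t_0,t_1\ge\varepsilon$. It is at least $\frac38\,4^mb^2$ if $t_1<\varepsilon$, and at least $a^2$ if $t_0<\varepsilon$.

Finally, let $\tau=\sum_i\alpha^1_i$. The vector $\alpha-\gamma$ has $\ell^1$ norm $2|\tau|$, and all $x_i,v_i$ have norm at most $2^{m+1}$. Since $2^m|\tau|\le|X\alpha|$, both $|X(\alpha-\gamma)|$ and $|V(\alpha-\gamma)|$ are at most $4|X\alpha|$. Applying (19) to $\gamma$ gives
$$
|V\alpha|\le9|X\alpha|+\sqrt{Cq\log\nu}
$$
at every $\lambda\in\Delta$. Integrating $q$ along a segment yields (8) with $\ell=9$ and $\beta=C\log\nu$. Lemma 2 completes the proof. ∎
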